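# The travelling salesman problem with positional consistency constraints: a short proof that the aggregated PQ model is valid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Consistent Travelling Salesman Problem* with positional consistency (CTSP) asks for a cheapest set of routes through prescribed sets of clients. Each route fills consecutive positions, and a client shared by several routes has the same position in all of them. Gouveia, Paias and Ponte proved that an aggregated Picard–Queyranne model, whose variables have no route index, is a valid formulation of this problem. We give a direct proof of their theorem that needs no auxiliary lemma and no route-indexed model. We sort the clients of each route by position, and one comparison of arc counts shows that the sorted routes are the given aggregated solution. The proof does not use the integrality of the arc variables, which can therefore be dropped. We also deduce that the aggregated Fox–Gavish–Graves model is valid when all routes have the same size, a case those authors left open.

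**Keywords** Travelling salesman problem · Positional consistency · Aggregated formulations · Integer programming

## 1 Introduction

When several routes serve the same client, the visits often have to be coordinated. A customer may want to be served at the same hour each day, or a task may need a doctor and a nurse at once. Requirements of this kind are surveyed in [Kovacs et al., 2014]. For the travelling salesman problem, [Subramanyam and Gounaris, 2016] express them by bounding the differences between arrival times. Gouveia, Paias and Ponte ([Gouveia et al., 2023]), motivated by the time slots of a health centre, require instead that a shared client occupy the same position in each of its routes. This positional version, the CTSP, is the subject of the present note. The same authors later treated larger instances with a matheuristic ([Gouveia et al., 2025]).

A natural formulation of the CTSP takes, for each route, a copy of the time-dependent model of [Picard and Queyranne, 1978], and ties the copies together through node position variables such as those of [Gouveia and Voß, 1995]. This is the $PQ$ model. Adding the copies gives the smaller $APQ$ model, which records how many routes use an arc in a position, but not which ones. Such an aggregation could admit solutions that cannot be split into routes with the prescribed clients. The main theorem of [Gouveia et al., 2023] (Theorem 3.5 in the preprint, whose numbering we follow) is that this does not happen.

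The only earlier proof known to us is the original one. Through four lemmas, it derives quadratic identities that express arc variables as products of position variables. It then defines route-indexed variables by eight relations, and checks case by case that they add up to the aggregated variables, are binary, and satisfy the $PQ$ model.

We construct the routes at the outset, by sorting. Each sorted route visits the right clients by construction, so nothing has to be decomposed. Between two clients, the aggregated solution can use an arc no more often than the sorted routes do, and the two totals are equal. Hence the two sets of arcs coincide. Two ingredients come from the original proof: the observation that a used arc between clients joins consecutive positions, and the use of the depot degree to turn inequalities into equalities. What we add is the comparison with the sorted routes, which makes both the quadratic identities and the case-by-case verification unnecessary.

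Section 2 defines the problem. Section 3 states the $APQ$ model, proves its validity, and then applies the result to the aggregated version of the model of [Fox et al., 1980]. Section 4 concludes.

## 2 Problem definition

Let $G=(V,A)$ be a directed graph without loops, with $V=\{1,\dots,n\}$ and arc costs $C_{ij}$. Node 1 is the depot, and the other nodes are clients. We are given nonempty, possibly overlapping, sets of clients $V_1,\dots,V_m$. A client that lies in none of them plays no role and is deleted. We use the following parameters:

- $d_j$ is the number of sets $V_l\cup\{1\}$ that contain $j$. In particular, $d_1=m$.
- $SR_{ij}$ is the number of these sets that contain both $i$ and $j$.
- $T=1+\max_l |V_l|$ is the number of arcs of a longest route.

A *feasible solution of the CTSP* consists of routes $R_1,\dots,R_m$ and a position $\pi(j)\in\{1,\dots,T-1\}$ for each client $j$, such that:

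- **(a)** $R_l$ is a circuit of $G$ whose nodes are the depot and the clients of $V_l$, each visited once;
- **(b)** $\pi(j)=\pi(i)+1$ whenever a route goes directly from client $i$ to client $j$.

Consistency is expressed by the use of a single function $\pi$ for all routes. Condition (b) excludes idle positions inside a route, while allowing a short route to start late or finish early. The cost of a solution, which is to be minimised, is the sum of the costs of its routes.

An arc of a route has position $\pi(j)$ if it enters client $j$, and position $\pi(i)+1$ if it leaves client $i$. By (b), the two rules agree when both apply.

## 3 Aggregated formulations

The models below have variables $u_{ij}^k$, for $i,j\in V$ and $k=1,\dots,T$, and variables $p_j^k$, for clients $j$ and $k=1,\dots,T-1$. We set $u_{ij}^k=0$ when $(i,j)\notin A$.

The *encoding* of a feasible solution of the CTSP is the following pair $(u,p)$:

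- $u_{ij}^k$ is the number of routes that use arc $(i,j)$ in position $k$;
- $p_j^k$ is 1 if $\pi(j)=k$, and 0 otherwise.

### 3.1 The aggregated PQ model

The $APQ$ model of [Gouveia et al., 2023] is:

$$\min \sum_{i=1}^n\sum_{j=1}^n\sum_{k=1}^T C_{ij}u_{ij}^k \tag{3.1}$$

$$\text{s.t. }\ \sum_{i=1}^n\sum_{k=1}^T u_{ij}^k=d_j;\quad j=1,\dots,n \tag{3.2}$$

$$\sum_{i=1}^n u_{ij}^k=\sum_{i=1}^n u_{ji}^{k+1};\quad j=2,\dots,n;\ k=1,\dots,T-1 \tag{3.3}$$

$$\sum_{i=1}^n u_{ij}^k=d_j\,p_j^k;\quad j=2,\dots,n;\ k=1,\dots,T-1 \tag{3.4}$$

$$\sum_{k=1}^{T-1}p_j^k=1;\quad j=2,\dots,n \tag{3.5}$$

$$\sum_{j\in V_l}p_j^k\le 1;\quad l=1,\dots,m;\ k=1,\dots,T-1 \tag{3.6}$$

$$u_{ji}^1=u_{ij}^T=0;\quad i=1,\dots,n;\ j=2,\dots,n \tag{3.7}$$

$$0\le u_{ij}^k\le SR_{ij};\quad i,j=1,\dots,n;\ k=1,\dots,T \tag{3.8}$$

$$u_{ij}^k \text{ integer};\quad i,j=1,\dots,n;\ k=1,\dots,T \tag{3.9}$$

$$p_j^k\in\{0,1\};\quad j=2,\dots,n;\ k=1,\dots,T-1 \tag{3.10}$$

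We think of $u$ as a flow. Constraints (3.2) fix the amount entering each node, and (3.3) make the flow leave a client one position after it arrives. Constraints (3.4) tie the arrival to the client's position. Constraints (3.5) and (3.6) give each client one position, with no repetition inside a set $V_l$. By (3.7), no client is left in the first position or entered in the last. Finally, (3.8) bounds the use of an arc by the number of routes that share its ends.

**Theorem 3.1** ([Gouveia et al., 2023]). *The $APQ$ model is valid for the CTSP: encoding is a cost-preserving bijection from the feasible solutions of the CTSP onto the feasible solutions of the model.*

*Proof.* Consider a feasible solution of the CTSP. Each of the $d_j$ routes through a node $j$ enters it once. If $j$ is a client, they all enter in position $\pi(j)\le T-1$ and leave in position $\pi(j)+1\ge2$. The clients of a route have distinct positions, and only routes containing both $i$ and $j$ can use $(i,j)$. Thus the encoding satisfies (3.2)–(3.10), and (3.1) is its cost. Encoding is injective, because $p$ determines $\pi$, and $\pi$ determines the routes.

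Conversely, let $(u,p)$ be feasible for the model. By (3.5) and (3.10), each client $j$ has a unique position $\pi(j)$ with $p_j^{\pi(j)}=1$. By (3.6), $\pi$ is injective on each $V_l$. Since $u\ge0$, constraints (3.3), (3.4) and (3.7) say that

> $(\ast)$ each client $j$ receives $d_j$ units of flow, all in position $\pi(j)$, and sends $d_j$ units, all in position $\pi(j)+1$.

**Sorting.** Let $R_l$ be the sequence that starts at the depot, lists $V_l$ in increasing order of $\pi$, and returns to the depot. Put

$$x_{ij}=\sum_{k=1}^T u_{ij}^k,\qquad y_{ij}=\bigl|\{l:\ j \text{ immediately follows } i \text{ in } R_l\}\bigr|.$$

**Comparing.** We show that $x=y$. Let $i$ and $j$ be clients with $x_{ij}>0$. By $(\ast)$, we have $\pi(j)=\pi(i)+1$ and $x_{ij}=u_{ij}^{\pi(j)}$. No client can be sorted between $i$ and $j$, so $j$ immediately follows $i$ in every $R_l$ that contains both. Hence $y_{ij}=SR_{ij}\ge x_{ij}$, by (3.8). It follows that

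$$x_{ij}\le y_{ij}\quad\text{for all clients } i,j. \tag{3.11}$$

In both $x$ and $y$, each client $j$ receives and sends $d_j$ units, and the depot receives $m$ units, all from clients. For $x$ this is $(\ast)$ and (3.2), and for $y$ it holds by construction. Therefore

$$\sum_{i,j\ge2}x_{ij}\;=\;\sum_{i\ge2}d_i-m\;=\;\sum_{i,j\ge2}y_{ij}, \tag{3.12}$$

so every inequality in (3.11) is an equality. Since each client $j$ receives and sends the same amounts in $x$ and in $y$, we also get $x_{1j}=y_{1j}$ and $x_{j1}=y_{j1}$. Thus $x=y$.

In particular, every step $(i,j)$ of a sequence $R_l$ has $x_{ij}>0$. It is therefore an arc of $G$ and, if it joins two clients, it satisfies $\pi(j)=\pi(i)+1$. So (a) and (b) hold. By $(\ast)$, the $y_{ij}$ units that $u$ places on an arc $(i,j)$ all lie in the position that this solution gives to the arc. Hence $(u,p)$ is its encoding. □

The proof never uses (3.9). Any $(u,p)$ satisfying the remaining constraints is therefore an encoding, which gives the following.

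**Corollary 3.1.** *Deleting the integrality constraints (3.9), while keeping $p$ binary, does not change the feasible set of the $APQ$ model.*

The other conclusions of the original argument can be read off the routes. Its $PQ$ solution is their incidence vector: $z_{ij}^{kl}=1$ exactly when $R_l$ uses $(i,j)$ in position $k$, so that $\sum_l z_{ij}^{kl}=u_{ij}^k$. The identity $u_{ij}^k=SR_{ij}\,p_i^{k-1}p_j^k$, for clients $i,j$ and $2\le k\le T-1$, holds for every encoding. This identity is the main content of Lemma 3.4 of [Gouveia et al., 2023], and here it is a consequence of the theorem.

The theorem also covers the version of the model used in their computations, in which the upper bounds in (3.8) are replaced by

$$\sum_{k=1}^T u_{ij}^k\le SR_{ij};\quad i,j=1,\dots,n. \tag{3.13}$$

Indeed, these inequalities imply the original bounds, and every encoding satisfies them because a route uses an arc at most once.

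A small example shows how the count excludes idle positions. Let $V_1=\{2,3,4\}$ and $V_2=\{2,4\}$, and try to place clients $2,3,4$ in positions $1,2,3$, which leaves a gap in the second route. The sorted routes have three arcs between clients, namely $(2,3)$, $(3,4)$ and $(2,4)$. By (3.12), the model must also send three units between clients. However, $(\ast)$ forbids $(2,4)$, and each of the other two arcs can carry only one unit. These positions are therefore infeasible.

### 3.2 The aggregated FGG3 model

This subsection is an application of Theorem 3.1 and is not needed for its proof. The $AFGG3$ model of [Gouveia et al., 2023], based on [Fox et al., 1980], is obtained from $APQ$ by replacing (3.3) with

$$\sum_{i=1}^n\sum_{k=1}^T u_{ji}^k=d_j;\quad j=1,\dots,n \tag{3.14}$$

$$\sum_{i=1}^n\sum_{k=1}^T k\,u_{ji}^k-\sum_{i=1}^n\sum_{k=1}^T k\,u_{ij}^k=d_j;\quad j=2,\dots,n. \tag{3.15}$$

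These constraints control only the mean position of the flow leaving a client. Gouveia, Paias and Ponte show that the model can fail when the routes differ in size, and leave the case of equal sizes open (their Section 3.2.2).

**Theorem 3.2.** *If $|V_1|=\dots=|V_m|$, then the $AFGG3$ model, with or without (3.13), is valid for the CTSP.*

*Proof.* Every encoding satisfies (3.13)–(3.15), since a route leaves each of its nodes once, and leaves a client one position after entering it. By Theorem 3.1, it remains to show that every feasible solution $(u,p)$ of $AFGG3$ satisfies (3.3).

Define $\pi$ from $p$ as before. By (3.4) and (3.7), the $d_j$ units entering a client $j$ lie in position $\pi(j)$. By (3.14) and (3.15), $d_j$ units leave $j$, with mean position $\pi(j)+1$.

Each $V_l$ has $T-1$ clients, and so has exactly one in each position. Hence $\sum_{j:\pi(j)=k}d_j=m$ for $k=1,\dots,T-1$, and each of these positions holds at least $m$ units. For $k=2,\dots,T$, let $F_k$ consist of the $m$ units leaving the clients with $\pi(j)=k-1$. These groups are disjoint, and $F_k$ has mean position $k$.

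No position exceeds $T$, so all of $F_T$ lies in position $T$. Thus each of the $T$ positions holds at least $m$ units. By (3.2), there are $\sum_{j=1}^n d_j=mT$ units altogether, so each position holds exactly $m$. In particular, $F_T$ fills position $T$.

Suppose that $F_{k+1},\dots,F_T$ fill positions $k+1,\dots,T$, where $k\ge2$. The $m$ units of $F_k$ then have positions at most $k$ and mean position $k$, so they fill position $k$. By downward induction, all units leaving a client $j$ lie in position $\pi(j)+1$. Together with (3.4), this gives (3.3). □

## 4 Conclusions

The validity of the $APQ$ model follows from comparing a feasible solution with the routes obtained by sorting its positions. The comparison consists of one inequality per pair of clients, (3.11), and one equality of totals, (3.12). It also shows that only the position variables need to be declared integer. We have not tested whether this affects solution times. When all routes have the same size, the validity of the $AFGG3$ model reduces to that of $APQ$.

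Like the original theorem, ours concerns routes without idle positions. If an arc could skip positions, a route sharing its two ends might have another client between them, and our derivation of (3.11) would no longer apply. That is the step an aggregated model with idle times would have to secure by other constraints.
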